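# Which noises make the Robbins–Monro procedure for a semilinear elliptic equation converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time Robbins–Monro procedure for the Dirichlet problem $\Delta u+g(x,u,\nabla u)=0$ in a smooth bounded domain in $\mathbb R^d$, where $g$ has a bounded Lipschitz gradient in its last two arguments. Neither a unique solution nor a Lyapunov function is assumed. For an additive noise of finite rank, almost all bounded paths converge, for every such $g$ and every initial condition, if and only if $d=1$ or the range of the noise contains a nonzero nonnegative function. In the latter case the limit is never linearly unstable. The convergence results extend to state-dependent Lipschitz Hilbert–Schmidt noise, under a corresponding positivity condition when $d\ge2$.

**Keywords:** stochastic approximation; stochastic parabolic equations; multiple roots; maximum principle.
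**AMS MSC 2020:** 60H15; 62L20; 35B40; 37C65.

## 1 Introduction

### 1.1

The Robbins–Monro procedure looks for a root of a mapping $R$ whose values are observed with a random error. Its continuous-time form, studied by Nevel'son and Khas'minskiĭ [NCh], reads

$$dX=\alpha(t)\big(R(X)\,dt+\sigma(t,X)\,dW\big),\qquad X_0=y,\tag{1.1}$$

with a positive gain $\alpha\in L^2(\mathbb R_{\ge0})\setminus L^1(\mathbb R_{\ge0})$. Seidler and Žák [SŽ] extended it to elliptic operators $R$. They proved almost sure convergence when the root is unique and a suitable Lyapunov function exists. For $R(u)=\Delta u+g(u)-f$, this covers nonincreasing functions $g$ and those with a small Lipschitz constant.

We drop these structural assumptions and consider

$$R(u)\equiv\Delta u+g(x,u,\nabla u)=0\ \text{ in }\Lambda,\qquad u=0\ \text{ on }\partial\Lambda,\tag{1.2}$$

in a bounded domain $\Lambda\subseteq\mathbb R^d$. The roots may now form continua. If $d\ge2$, the noiseless equation $\dot u=R(u)$ may have periodic or chaotic solutions [Po2], and bounded solutions may fail to converge even when $g$ does not depend on $\nabla u$ [PS]. We ask whether the observation error itself can repair this: *for which $\sigma$ do the bounded paths of (1.1) converge, whatever $g$ may be?*

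For the regular nonlinearities described in (H1) below, we answer this completely for additive noise of finite rank (Corollary 2.4). For instance, let $d\ge2$ and let the error be $h(x)\,dw_t$, with $h\neq0$ and a single real Wiener process $w$. Then almost all bounded paths converge, for all $g$ and $y$, precisely when $h$ does not change sign. The size and the support of $h$ play no role.

The closest earlier results are finite-dimensional. Avoidance of unstable roots is treated in [NCh, Pe, BD]. Benaïm [Be] and Benaïm and Faure [BF] considered cooperative irreducible vector fields, the analogues of (1.2) in $\mathbb R^n$. In [BF, Section 4] the rescaled noise is required to charge every open set, which is verified for nondegenerate noise and gains of order $1/t$. The limit set is shown to be an ordered arc of equilibria, and a single point if the field is real analytic. Zero-noise limits of such systems, again with nondegenerate noise, are studied in [JSW], and convergence under a Łojasiewicz inequality in [DK]. Our Theorem 2.1 gives convergence to a single point in infinite dimensions, without analyticity or a prescribed decay of the gain, and allows noise of rank one. Theorem 2.3 shows that for $d\ge2$ its noise condition is exact among additive noises of finite rank.

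Several ideas come from deterministic dynamics. Convergence for typical initial data in strongly monotone systems is due to Hirsch [Hi] and Poláčik [Po1], see also [EHS]. We use Hirsch's observation that a bounded ordered family has little room for unstable trajectories, and Lemma 2.8 is a version of the exponential separation argument, cf. [PT]. These results do not apply directly, because (1.1) need not preserve order and its initial condition is fixed. We compare copies of $X$ driven by shifted Wiener processes; a coupling of two copies near a saddle point appears in [JGN]. The reduction to an arc of roots follows the pattern of Hale and Raugel [HR]. Theorem 2.2 is a stochastic counterpart of the theorem of Zelenyak [Ze] and Matano [Ma], and uses a form of Zelenyak's functional.

The next two subsections contain the hypotheses and the facts on parabolic equations that we need. Section 2 gives the results and their proofs, and Section 3 gives examples.

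### 1.2

Let $\Lambda\subseteq\mathbb R^d$ be a bounded connected open set with a smooth boundary. Set $H=L^2(\Lambda)$, with norm $\|\cdot\|$, and $B=W_0^{1,2}(\Lambda)$. Both the scalar product of $H$ and the duality between $B^*$ and $B$ are written $\langle\cdot,\cdot\rangle$. Let $\varrho$ be the positive multiple of $\operatorname{dist}(\cdot,\partial\Lambda)$ with $\|\varrho\|=1$. Let $W$ be a cylindrical $(\mathscr F_t)$-Wiener process on a separable Hilbert space $K$, and let $\mathscr L_2(K,H)$ be the space of Hilbert–Schmidt operators. Our standing hypotheses are:

**(H1)** *$g:\Lambda\times\mathbb R\times\mathbb R^d\to\mathbb R$ is Borel and $g(\cdot,0,0)\in H$. The gradient $Dg$ of $g(x,u,p)$ with respect to $(u,p)$ exists, and is bounded and Lipschitz in $(u,p)$, uniformly in $x$.*

**(H2)** *$\sigma:\mathbb R_{\ge0}\times H\to\mathscr L_2(K,H)$ is Borel, $\sigma(\cdot,0)$ is bounded, and $\sigma(t,\cdot)$ is Lipschitz uniformly in $t$.*

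**(H3)** *$\alpha\in L^2(\mathbb R_{\ge0})\setminus L^1(\mathbb R_{\ge0})$ is a positive Borel function, and $\alpha$, $1/\alpha$ are locally bounded.*

By [LR, Theorem 4.2.4], for each $y\in H$ equation (1.1) has a pathwise unique variational solution, with paths in $C(\mathbb R_{\ge0};H)\cap L^2_{\rm loc}(\mathbb R_{\ge0};B)$. It is unique in law by the Yamada–Watanabe theorem.

A *root* is a function $u\in B$ with $R(u)=0$. We call it *stable* if the Dirichlet operator

$$A_u=\Delta+\partial_pg(\cdot,u,\nabla u)\cdot\nabla+\partial_ug(\cdot,u,\nabla u)$$

has no eigenvalue with a positive real part. The neutral case is thus included.

### 1.3

Consider the Dirichlet problem for

$$\dot z=\Delta z+b\cdot\nabla z+cz+h,\tag{1.3}$$

where $b,c$ are measurable functions of $(t,x)$ bounded by a constant $L$. Its evolution operator $U(t,s)$ preserves positivity. The following known estimates hold with constants $C$ and $\kappa\ge1$ depending only on $L$ and $\Lambda$.

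**(F1)** $\ \sup_{[s,s+2]}\|z\|^2+\int_s^{s+2}\|z\|_B^2\le C\big(\|z(s)\|^2+\int_s^{s+2}\|h\|^2\big)$.

**(F2)** If $\frac12\le t-s\le2$, then $\|U(t,s)z\|_{W^{1,\infty}}\le C\|z\|_{L^1}$.

**(F3)** If $\frac12\le t-s\le2$, then $U(t,s)$ has a kernel $G$ satisfying
$$\kappa^{-1}\varrho(x)\varrho(x')\le G(x,x')\le\kappa\varrho(x)\varrho(x').$$

The first two are the usual energy and smoothing estimates. The third follows from the two-sided Gaussian bounds for Dirichlet Green functions in [Ri, CKP].

For two sets of coefficients and $1\le t-s\le2$ we have

$$\|U(t,s)-\tilde U(t,s)\|_{\mathscr L(H)}\le C\|(c,b)-(\tilde c,\tilde b)\|_{L^2((s,t)\times\Lambda)}.\tag{1.4}$$

Indeed, the difference applied to $z$ equals $\int_s^tU(t,\tau)h_\tau\,d\tau$, where $h_\tau=((b-\tilde b)\cdot\nabla+c-\tilde c)\tilde U(\tau,s)z$. For $\tau\le s+\frac12$, bound $\int\|h_\tau\|_{L^1}d\tau$ by (F1) and apply (F2) to $U$. For $\tau\ge s+\frac12$, bound $\|h_\tau\|$ by applying (F2) to $\tilde U$.

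For $u,v\in B$ we have $R(v)-R(u)=(\Delta+b\cdot\nabla+c)(v-u)$, where

$$(c,b)=\mathfrak a[u,v]:=\int_0^1Dg\big(\cdot,u+\tau(v-u),\nabla u+\tau\nabla(v-u)\big)\,d\tau .$$

These coefficients are uniformly bounded, and $\mathfrak a$ is Lipschitz from $B\times B$ to $L^2$.

Let $\Phi_t$ be the semiflow of $\dot u=R(u)$ on $H$, and put $F=\Phi_1$. By (F1) and (F2), $F$ is Lipschitz and maps bounded sets to relatively compact sets. By (1.4), $\Phi_t$ is continuously differentiable for $t\ge1$ and $DF$ is Lipschitz. The derivative $D\Phi_t(y)$ is the operator $U(t,0)$ with coefficients $\mathfrak a[\Phi_\cdot y,\Phi_\cdot y]$.

By (F3) and the Jentzsch–Krein–Rutman theorem, the spectral radius $\lambda(y)$ of $DF(y)$ is an algebraically simple eigenvalue, and all other eigenvalues have smaller modulus. The corresponding eigenfunctions of $DF(y)$ and $DF(y)^*$ may be chosen between positive multiples of $\varrho$. Let $\Psi_0(y)$ be the adjoint one, with norm $1$. Then $0<\Psi_0(y)\le\kappa^2\varrho$, and $\Psi_0$ is locally Lipschitz by perturbation theory for simple eigenvalues [Ka]. At a root, $DF(u)=e^{A_u}$, so $u$ is stable exactly when $\lambda(u)\le1$.

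## 2 Main results

Set $\Omega_b=\{\sup_{t\ge0}\|X_t\|<\infty\}$. Our condition on the noise says that it is not orthogonal to any function comparable with $\varrho$:

**(H4)** *For every $r\ge1$,*
$$\liminf_{t\to\infty}\ \inf\big\{\|\sigma(t,u)^*\psi\|_K;\ \|u\|\le r,\ \varrho\le\psi\le r\varrho\big\}>0 .$$

**Theorem 2.1.** *Assume* (H1)–(H4). *Then, almost surely on $\Omega_b$, $X_t$ converges in $H$ to a stable root as $t\to\infty$.*

**Theorem 2.2.** *Assume* (H1)–(H3) *and $d=1$. Then, almost surely on $\Omega_b$, $X_t$ converges in $H$ to a root as $t\to\infty$.*

**Theorem 2.3.** *Let $d\ge2$. Let $\sigma\in\mathscr L_2(K,H)$ be a constant operator of finite rank whose range contains no nonnegative function except $0$.*

*i) There exist $y\in H$ and a smooth $g$, linear in $(u,p)$ and satisfying* (H1), *such that for every $\alpha$ satisfying* (H3) *almost all paths of $X$ are bounded and do not converge.*

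*ii) Suppose also that $\operatorname{Rng}\sigma\subseteq C^2(\bar\Lambda)\cap B$. Given $\alpha$ satisfying* (H3) *and $\eta>0$, there are $y\in H$ and a smooth $g$, compactly supported in $(u,p)$, such that $\boldsymbol P(\Omega_b)=1$ and $X$ converges with probability at most $\eta$.*

**Corollary 2.4.** *Let $\sigma\in\mathscr L_2(K,H)$ be constant and of finite rank, and let $\alpha$ satisfy* (H3). *The following are equivalent:*

*i) for every $g$ satisfying* (H1) *and every $y\in H$, $X_t$ converges almost surely on $\Omega_b$;*

*ii) $d=1$, or $\operatorname{Rng}\sigma$ contains a nonzero nonnegative function.*

**Remark 2.5.** a) Hypothesis (H4) holds if there are $k\in K$ and $0\ne h\ge0$ with $\sigma(t,u)k\ge h$ for all $t,u$. So the corollary follows at once from the three theorems. For a constant $\sigma$ of any rank, it suffices that the closure of $\operatorname{Rng}\sigma$ contain such an $h$, since order intervals in $H$ are weakly compact.

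b) Suppose that $\langle R(u),u\rangle\le0$ whenever $u\in B$ and $\|u\|\ge r$, for some $r$. Then $\boldsymbol P(\Omega_b)=1$. To see this, take a convex $\vartheta\in C^2(\mathbb R)$ that vanishes on $(-\infty,r^2]$ and has slope $1$ on $[r^2+1,\infty)$. Put $V=\vartheta(\|\cdot\|^2)$. By the Itô formula, the drift of $V(X_t)$ is at most $C\alpha^2(t)(1+V(X_t))$. As in the proof of [SŽ, Theorem 2.1], $\exp(C\int_t^\infty\alpha^2)(1+V(X_t))$ is a nonnegative supermartingale, so its paths are bounded.

### 2.1

We begin with two reductions. Taking $\int_0^t\alpha$ as the new time, and reparametrizing $\sigma$ and $W$, we turn (1.1) into

$$dY=R(Y)\,dt+\varepsilon(t)\sigma(t,Y)\,dW,\qquad Y_0=y.\tag{2.1}$$

Here $\varepsilon^2$ is the reparametrized gain. Thus $\int_0^\infty\varepsilon^2=\int_0^\infty\alpha^2<\infty$, and $1/\varepsilon$ is locally bounded.

Next, compose $\sigma(t,\cdot)$ with the metric projection onto the ball $\{\|u\|\le r\}$. This does not change $Y$ on $\{\sup_t\|Y_t\|<r\}$. We may therefore assume that $\sigma$ is bounded and that (H4), when assumed, holds with the infimum taken over all $u\in H$.

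Set $\varepsilon_n^2=\int_n^{n+2}\varepsilon^2$, $M_t=\int_0^t\varepsilon(s)\sigma(s,Y_s)\,dW_s$ and

$$\xi_n^2=\xi_n(Y)^2=\sup_{n\le t\le n+1}\|Y_t-\Phi_{t-n}Y_n\|^2+\int_n^{n+1}\|Y_t-\Phi_{t-n}Y_n\|_B^2\,dt .$$

The Itô formula for the squared norm, with the Burkholder–Davis–Gundy and Gronwall inequalities, gives $\boldsymbol E\xi_n^2\le C\varepsilon_n^2$. Hence

$$\sum_n\big(\xi_n^2+\|M_{n+1}-M_n\|^2\big)<\infty\quad\text{almost surely}.\tag{2.2}$$

In particular $Y_{n+1}-F(Y_n)\to0$. Moreover, if the sequence $(Y_n)$ converges to a root, so does $(Y_t)$.

The nonnegative functions have empty interior in $H$, so we measure positivity by

$$\ell(z)=\inf\{\langle z,\psi\rangle;\ \kappa^{-1}\varrho\le\psi\le\kappa\varrho\}.$$

This functional is superadditive, positively homogeneous and $\kappa$-Lipschitz, and $\ell(z)>0$ if $0\ne z\ge0$. Put $\theta=1/(2\kappa^3)$ and $\mathscr C=\{z\neq0;\ \ell(z)\ge\theta\|z\|\}$.

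**Lemma 2.6.** *i) If $\frac12\le t-s\le2$, then $\ell(z)\varrho\le U(t,s)z\le\kappa\|z\|\varrho$.*

*ii) If $1\le t-s\le2$ and $\ell(z)\ge0$, then $w=U(t,s)z$ satisfies $\ell(w)\ge2\theta\|w\|$.*

*iii) If $w\ne0$, $\ell(w)\ge2\theta\|w\|$ and $\|v\|\le\theta\|w\|/(2\kappa)$, then $w+v\in\mathscr C$ and $\|w+v\|\ge\|w\|/2$.*

*Proof.* Part i) is immediate from (F3). In ii), $z'=U(s+\frac12,s)z\ge0$ by i). With $a=\langle z',\varrho\rangle$, (F3) gives $\kappa^{-1}a\varrho\le w\le\kappa a\varrho$, so $\ell(w)\ge\kappa^{-2}a\ge\kappa^{-3}\|w\|$. In iii), $\|v\|\le\|w\|/2$ and $\ell(w+v)\ge\frac32\theta\|w\|$. □

The next lemma limits the motion of $Y$ along an arc of roots. It is used in both convergence theorems.

**Lemma 2.7.** *Let $\Psi:H\to H$ be bounded and Borel. There are random variables $\beta_m\ge\sum_{k\ge m}\xi_k^2$ such that, almost surely, $\beta_m\to0$ and the following holds. Let $(u_s)_{s\in I}$ be any family of roots indexed by a compact interval, and put $\psi_s=\Psi(u_s)$. Suppose that for some $\gamma\ge1$ and all $s,s'\in I$:*

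*i) $\gamma^{-1}|s-s'|\le\|u_s-u_{s'}\|\le\gamma|s-s'|$, and $\|\Psi(v)-\psi_s\|\le\gamma\|v-u_s\|$ for all $v\in H$;*

*ii) $\psi_s\in B$, $\|\psi_s\|_{L^\infty}\le\gamma$, and $\langle A_{u_s}z,\psi_s\rangle=0$ for all $z\in B$;*

*iii) $\langle\partial_su_s,\psi_s\rangle\ge\gamma^{-1}$ for almost every $s$.*

*Then for all $m<n$ and $s_m,\dots,s_n\in I$, with $\nu_k=\|Y_k-u_{s_k}\|$,*

$$|s_n-s_m|\le C_\gamma\Big(\nu_m+\nu_n+\sum_{k=m}^n\nu_k^2+\beta_m\Big).\tag{2.3}$$

*Proof.* Set

$$\beta_m=\sum_{k\ge m}\big(\xi_k^2+\|M_{k+1}-M_k\|^2\big)+\sup_{n>m}\Big|\sum_{k=m}^{n-1}\langle M_{k+1}-M_k,\Psi(Y_k)\rangle\Big|.$$

Then $\beta_m\to0$ by (2.2) and the convergence of $L^2$-bounded martingales. The rest of the argument is pathwise.

Let $\Theta$ be a primitive of $\langle\partial_su_s,\psi_s\rangle$, and put $\Gamma_k=\Theta(s_k)+\langle Y_k-u_{s_k},\psi_{s_k}\rangle$. Then

$$\Gamma_{k+1}-\Gamma_k=\langle Y_{k+1}-Y_k,\psi_{s_k}\rangle+\int_{s_k}^{s_{k+1}}\langle\partial_su_s,\psi_s-\psi_{s_k}\rangle\,ds+\langle Y_{k+1}-u_{s_{k+1}},\psi_{s_{k+1}}-\psi_{s_k}\rangle .$$

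Since $u_{s_k}$ is a root, (F1) gives

$$\|Y_{k+1}-u_{s_k}\|^2+\int_k^{k+1}\|Y_t-u_{s_k}\|_B^2\,dt\le C(\nu_k^2+\xi_k^2).$$

Hence $|s_{k+1}-s_k|\le C(\nu_k+\nu_{k+1}+\xi_k)$, and the last two terms of $\Gamma_{k+1}-\Gamma_k$ are $O(\nu_k^2+\nu_{k+1}^2+\xi_k^2)$. The first term equals

$$\int_k^{k+1}\langle R(Y_t),\psi_{s_k}\rangle\,dt+\langle M_{k+1}-M_k,\Psi(Y_k)\rangle+O(\nu_k\|M_{k+1}-M_k\|).$$

By ii) and Taylor's formula for $g$, we have $|\langle R(v),\psi_s\rangle|\le C\gamma\|v-u_s\|_B^2$. Summing over $k$ gives $|\Gamma_n-\Gamma_m|\le C_\gamma(\sum_{k=m}^n\nu_k^2+\beta_m)$, and (2.3) follows from iii). □

### 2.2

We prove Theorem 2.1 in two stages. Under (H4), a bounded path has a stable root among its limit points. For any noise, a path with such a limit point converges.

**Lemma 2.8.** *If $p\in H$ and both sequences $(F^kp)$ and $(DF^k(p)\varrho)$ are bounded, then $F^kp$ converges to a stable root.*

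*Proof.* Let $U$ be the evolution operator of the linearization along $\Phi_tp$, and put $z_k=U(k,0)\varrho=DF^k(p)\varrho$. By maximal regularity for the heat equation, $t\mapsto\Phi_tp$ is locally absolutely continuous from $(0,\infty)$ to $H$. Choose a point of differentiability $t_0\in(0,1)$. By the chain rule, the derivative $v(t)$ exists for all $t\ge2$ and equals $U(t,t_0)v(t_0)$.

For $k\ge2$ the function $f_k=v(k)/z_k$ is bounded. If $G_k$ is the kernel of $U(k+1,k)$, then $f_{k+1}(x)$ is the mean of $f_k$ with respect to the probability density

$$\frac{G_k(x,\cdot)z_k}{z_{k+1}(x)}\ \ge\ \kappa^{-2}\frac{\varrho z_k}{\langle\varrho,z_k\rangle}.$$

Consequently, $\operatorname{osc}f_{k+1}\le(1-\kappa^{-2})\operatorname{osc}f_k$.

If some $f_k$ does not change sign, then $\Phi_tp$ is monotone for $t\ge k$ and bounded, so it converges. Otherwise $\|v(k)\|\le\|z_k\|\operatorname{osc}f_k$ for all $k\ge2$. Then $\int_2^\infty\|v\|<\infty$, and $\Phi_tp$ again converges. The limit $u$ is stationary, hence a root.

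Let $\psi=\Psi_0(u)$. By (F3), $\|z_k\|\le C\langle z_k,\psi\rangle$. Since $DF(F^kp)\to DF(u)$, we obtain $\langle z_{k+1},\psi\rangle=(\lambda(u)+o(1))\langle z_k,\psi\rangle$. The boundedness of $(z_k)$ forces $\lambda(u)\le1$. □

**Proposition 2.9.** *Assume* (H1)–(H4). *Almost surely on $\Omega_b$, some stable root is a limit point of $(Y_n)$.*

*Proof.* a) Consider the increasing open sets

$$O_m=\Big\{p\in H;\ \max_{1\le k\le m}\|DF^k(p)\varrho\|>3\kappa/\theta\Big\}.$$

If $(Y_n)$ is bounded and $\xi_n\to0$, then $(Y_n)$ is relatively compact and $F$ maps its limit set into itself. If this set contains no stable root, Lemma 2.8 and compactness show that it lies in some $O_m$. For large $m$, the path then belongs to

$$E_m=\{v\in C(\mathbb R_{\ge0};H);\ \|v_n\|\le m\text{ and }v_n\in O_m\text{ for all integers }n\ge m\}.$$

We fix $m$ and prove that $\boldsymbol P(Y\in E_m)=0$.

For $z\in\mathscr C$, Lemma 2.6 i) gives $DF(p)z\ge\theta\|z\|\varrho\ge\theta\kappa^{-1}\|z\|DF(p)\varrho$. By positivity,

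$$\max_{1\le k\le m}\|DF^k(p)z\|\ge3\|z\|\qquad\text{for }p\in O_m,\ z\in\mathscr C.\tag{2.4}$$

b) We claim that there are $\eta,c_1>0$, depending only on $m$, $g$ and $\Lambda$, with the following property. Let $v\in E_m$ and $\tilde v$ be paths with $\xi_n(v),\xi_n(\tilde v)\to0$. Put $D=\tilde v-v$, and let $U$ have the coefficients $\mathfrak a[v,\tilde v]$. If, for some $n_0$,

$$D_{n_0}\in\mathscr C,\qquad\|D_{n+1}-U(n+1,n)D_n\|\le\eta\|D_n\|\quad\text{for all }n\ge n_0,\tag{2.5}$$

then $\liminf_n\ell(D_n)\ge c_1$.

Take $\eta\le\theta^2/(2\kappa)$. If $D_n\in\mathscr C$, then $\|U(n+1,n)D_n\|\ge\theta\|D_n\|$. So Lemma 2.6 gives, by induction,

$$D_n\in\mathscr C,\qquad\tfrac\theta2\|D_n\|\le\|D_{n+1}\|\le C\|D_n\|\qquad(n\ge n_0).$$

By (1.4) and (F1), for $0\le j<m$,

$$\|U(n+j+1,n+j)-DF(F^jv_n)\|\le C_m\|D_n\|+o(1)\qquad(n\to\infty).$$

Therefore, for $1\le k\le m$ and with a larger $C_m$,

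$$\|D_{n+k}-DF^k(v_n)D_n\|\le C_m\big(\eta+\|D_n\|+o(1)\big)\|D_n\|.$$

Require also $3C_m\eta\le1$. If $n$ is large and $\|D_n\|\le\eta$, then (2.4) gives $\|D_{n+k}\|\ge2\|D_n\|$ for some $k\le m$.

Pass from $n$ to this $n+k$ when $\|D_n\|\le\eta$, and to $n+1$ otherwise. Along the resulting subsequence the norms are eventually at least $\theta\eta/2$, and its gaps are at most $m$. Hence $\liminf\|D_n\|\ge\eta(\theta/2)^{m+1}$, which proves the claim.

c) We now construct copies of $Y$ to which b) applies. By (H4) there are $T_0,c_0>0$ such that, for $t\ge T_0$ and $u\in H$, the convex set $\{\sigma(t,u)^*\psi;\ \kappa^{-1}\varrho\le\psi\le\kappa\varrho\}$ has distance at least $2c_0$ from $0$. By separation, some unit vector $\chi\in K$ satisfies $\ell(\sigma(t,u)\chi)\ge2c_0$. Choosing the first suitable member of a dense sequence of unit vectors, we obtain a Borel map $\chi(t,u)$ with $\ell(\sigma(t,u)\chi(t,u))>c_0$.

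Fix integers $N>2\kappa m/c_1$ and $T\ge T_0$, and let $\delta\in(0,1]$. For $t\in[T,T+1]$ put $p_t=\Phi_{t-T}Y_T$ and $\chi_t=\chi(t,p_t)$. Put $\chi_t=0$ for all other $t$. For $j=0,\dots,N$ let $Y^j$ solve

$$dY^j=\big(R(Y^j)+j\delta\,\sigma(t,Y^j)\chi_t\big)\,dt+\varepsilon(t)\sigma(t,Y^j)\,dW,\qquad Y^j_0=y.$$

Thus $Y^0=Y$, and $Y^j=Y$ on $[0,T]$.

The process $Y^j$ solves (2.1) driven by $W+j\delta\int_0^\cdot\varepsilon^{-1}\chi_t\,dt$. By Girsanov's theorem and uniqueness in law, its law is equivalent to that of $Y$ and tends to it in total variation as $\delta\to0$. In particular, $\xi_n(Y^j)\to0$ almost surely. By Gronwall's inequality we also have $Y^j\to Y$ locally uniformly in probability as $\delta\to0$. For a bounded continuous function $f$ on the path space, these two convergences give

$$\limsup_{\delta\to0}\boldsymbol E|\mathbf 1_{E_m}(Y^j)-\mathbf 1_{E_m}(Y)|\le2\boldsymbol E|\mathbf 1_{E_m}(Y)-f(Y)|.$$

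The right-hand side can be made arbitrarily small. Therefore

$$\lim_{\delta\to0}\boldsymbol P(Y^0,\dots,Y^N\in E_m)=\boldsymbol P(Y\in E_m).\tag{2.6}$$

d) Fix $j<N$, put $D=Y^{j+1}-Y^j$, and let $U$ have the coefficients $\mathfrak a[Y^j,Y^{j+1}]$. We estimate the probability that (2.5) fails for $n_0=T+2$. The constants below do not depend on $T$ or $\delta$.

For $n\ge T+2$ put

$$Z_t=\int_n^te^{(t-s)\Delta}\varepsilon(s)\big(\sigma(s,Y_s^{j+1})-\sigma(s,Y_s^j)\big)\,dW_s .$$

Pathwise, $D-Z$ solves (1.3) with $h=b\cdot\nabla Z+cZ$. By (F1),

$$\|D_{n+1}-U(n+1,n)D_n\|^2\le C\Big(\|Z_{n+1}\|^2+\int_n^{n+1}\|Z_t\|_B^2\,dt\Big).$$

The Itô formula gives $\boldsymbol E[\|D_t\|^2\,|\,\mathscr F_n]\le C\|D_n\|^2$ on $[n,n+1]$. Applied to $\|Z\|^2$, it then bounds the conditional expectation of the right-hand side by $C\varepsilon_n^2\|D_n\|^2$. So the inequality in (2.5) fails at $n$ with probability at most $C\varepsilon_n^2/\eta^2$.

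On $[T,T+1]$ the equation for $D$ has the additional drift $\delta\sigma(t,p_t)\chi_t+\delta q_t$, where

$$\|q_t\|\le C\big(\|Y^j_t-p_t\|+\|Y_t^{j+1}-p_t\|\big).$$

Since $\sigma$ is bounded and $D_T=0$, the Itô formula gives $\boldsymbol E\|q_t\|^2\le C(\varepsilon_T^2+\delta^2)$, and $\boldsymbol E\|D_t\|^2\le C\delta^2$ on $[T,T+2]$. The same decomposition, now on $[T,T+2]$, yields

$$\boldsymbol E\|D_{T+2}-\delta w\|^2\le C\delta^2(\varepsilon_T^2+\delta^2),\qquad w=\int_T^{T+1}U(T+2,t)\sigma(t,p_t)\chi_t\,dt .$$

By Lemma 2.6 i), ii) and superadditivity, $w\ge c_0\varrho$ and $\ell(w)\ge2\theta\|w\|$. By part iii) and Chebyshev's inequality, $\boldsymbol P(D_{T+2}\notin\mathscr C)\le C(\varepsilon_T^2+\delta^2)$.

e) Suppose that all the $Y^j$ lie in $E_m$ and that all $N$ consecutive pairs satisfy (2.5). Then b) and superadditivity give

$$\liminf_n\ell(Y_n^N-Y_n^0)\ge Nc_1>2\kappa m .$$

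This is impossible, since $\|Y^N_n-Y^0_n\|\le2m$ for $n\ge m$. By d),

$$\boldsymbol P(Y^0,\dots,Y^N\in E_m)\le C\Big(\delta^2+\sum_{n\ge T}\varepsilon_n^2\Big).$$

Let $\delta\to0$, use (2.6), and then let $T\to\infty$. □

**Proposition 2.10.** *Assume* (H1)–(H3). *Almost surely, if a stable root $u$ is a limit point of $(Y_n)$, then $Y_n\to u$.*

*Proof.* Fix a path for which (2.2) holds and Lemma 2.7 applies with $\Psi=\Psi_0$. If $\lambda(u)<1$, then $F$ is a contraction near $u$ in an equivalent norm, and the assertion follows from $\xi_n\to0$. So let $\lambda(u)=1$. Below, $r>0$ is small and the constants do not depend on it.

a) Let $\varphi>0$ satisfy $DF(u)\varphi=\varphi$ and $\langle\varphi,\Psi_0(u)\rangle=1$. Write points of $H$ as $u+s\varphi+w$ with $w\perp\Psi_0(u)$. On this complement, $DF(u)$ has norm $q<1$ for a suitable equivalent norm $\|\cdot\|_0$. In these coordinates,

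$$F(s,w)=\big(s+f_1(s,w),\ DF(u)w+f_2(s,w)\big).$$

The maps $f_1,f_2$ vanish at the origin and have Lipschitz constants $O(r)$ on $Q_r=\{|s|\le r,\ \|w\|_0\le r\}$.

Fix a small $r_0$. For $|s|\le r_0$, the second component of $F$ is a contraction of the ball $\{\|w\|_0\le r_0\}$. Its fixed point $w(s)$ satisfies $w(0)=0$ and has Lipschitz constant $O(r)$ on $[-2r,2r]$. For $u_s=u+s\varphi+w(s)$ we have

$$F(u_s)=u_s+h(s)\varphi,\qquad h(s)=f_1(s,w(s)).$$

All fixed points of $F$ in $Q_{r_0}$ lie on this arc.

Let $(s_n,w_n)$ be the coordinates of $Y_n$. When $|s_n|\le r_0$, put $\hat\nu_n=\|w_n-w(s_n)\|_0$, which is comparable with $\|Y_n-u_{s_n}\|$. Let $q_1=(1+q)/2$. If $Y_n\in Q_r$ and $\xi_n\le r^3$, then

$$|s_{n+1}-s_n|\le|h(s_n)|+C(r\hat\nu_n+\xi_n)\le Cr^2,\qquad\hat\nu_{n+1}\le q_1\hat\nu_n+C\big(r|h(s_n)|+\xi_n\big).\tag{2.7}$$

b) Suppose that $Y_n\not\to u$. For small $r$, the sequence then leaves $Q_r$ infinitely often. Choose $m_i\to\infty$ with $Y_{m_i}\to u$, and let $n_i$ be the first exit time from $Q_r$ after $m_i$. By (2.7), for large $i$,

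$$\hat\nu_n\le Cr^3\qquad(m_i\le n\le n_i).\tag{2.8}$$

Hence $\|w_{n_i}\|_0\le Cr^2$, and so $|s_{n_i}|>r$. Passing to a subsequence, assume $s_{n_i}>r$; the case $s_{n_i}<-r$ is symmetric.

Fix $s\in(0,r/2]$. Then

$$\ell(Y_{n_i}-u_s)\ge\tfrac r2\ell(\varphi)-Cr^2>0,\qquad\lim_i\ell(u_s-Y_{m_i})\ge s(\ell(\varphi)-Cr)>0.\tag{2.9}$$

Suppose that $h(s)>0$. If $\ell(Y_n-u_s)\ge0$, then $F(Y_n)\ge F(u_s)$ by Lemma 2.6 i). Therefore

$$\ell(Y_{n+1}-u_s)\ge h(s)\ell(\varphi)-\kappa\xi_n .$$

Starting from a large $n_i$, we get $\ell(Y_n-u_s)\ge0$ for all later $n$. As $\ell(z)+\ell(-z)\le0$, this contradicts the second part of (2.9). If $h(s)<0$, the same argument for $u_s-Y_n$ contradicts the first part. Thus $h=0$ on $I=[0,r/2]$.

c) Let $s\in I$. The orbit $\{\Phi_tu_s;\ 0\le t\le1\}$ consists of fixed points of $F$ in $Q_{r_0}$, so it lies in an arc. A nonconstant periodic orbit is homeomorphic to a circle, so this orbit is constant and $u_s$ is a root.

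Since $u_s$ is not an isolated fixed point, $1$ is an eigenvalue of $DF(u_s)$. For small $r$, all eigenvalues of $DF(u_s)$ other than $\lambda(u_s)$ lie in the open unit disc. Hence $\lambda(u_s)=1$. By simplicity, $\Psi_0(u_s)$ is fixed by the whole semigroup $e^{tA_{u_s}^*}$, so it belongs to $\ker A^*_{u_s}\subseteq B$. Moreover, $\langle\partial_su_s,\Psi_0(u_s)\rangle=1+O(r)$. As $\Psi_0$ is bounded and Lipschitz near $u$, Lemma 2.7 applies with $\gamma$ independent of $r$.

Let $n$ be the first time after $m_i$ with $s_n\ge r/3$, and let $m$ be the last time before $n$ with $s_m\le r/6$. By (2.7), $s_m,\dots,s_n\in I$, and so $\hat\nu_{k+1}\le q_1\hat\nu_k+C\xi_k$ for $m\le k<n$. With (2.8), this gives $\sum_{k=m}^n\hat\nu_k^2\le C(r^6+\beta_m)$. Now (2.3) yields $r/6\le C(r^3+\beta_m)$. Letting $i\to\infty$, we get a contradiction for small $r$. □

Propositions 2.9 and 2.10 together prove Theorem 2.1.

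### 2.3

*Proof of Theorem 2.2.* Let $\Lambda=(0,l)$ and $\mathscr D=W^{2,2}(\Lambda)\cap B$.

a) We first construct a functional that increases along $\Phi$. For $x\in[0,l]$, let $P(x,u,p)$ and $Q(x,u,p)$ be the value and the slope at $0$ of the solution of

$$v''+g(\cdot,v,v')=0\tag{2.10}$$

with $v(x)=u$, $v'(x)=p$. The functions $P,Q$ and their first derivatives in $(u,p)$ are continuous. By Liouville's formula, $J=P_uQ_p-P_pQ_u$ lies between two positive constants.

For $u\in\mathscr D$, write $\bar P(x)=P(x,u(x),u'(x))$, and similarly for the other functions. The nonlinear variation of constants formula shows that $\bar P,\bar Q$ are absolutely continuous, with

$$\bar P'=\overline{P_p}\,R(u),\qquad\bar Q'=\overline{Q_p}\,R(u).\tag{2.11}$$

Define

$$\mathscr E(u)=\int_0^l\bar P\bar Q'\,dx-\int_0^{u'(l)}(PQ_p)(l,0,p)\,dp .$$

This functional is continuous on $\mathscr D$ and bounded on bounded sets.

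Let $t\mapsto u(t)$ be a $C^1$ curve in $\mathscr D$. Integrating by parts in the difference quotients, we get

$$\frac d{dt}\int_0^l\bar P\bar Q'\,dx=\int_0^l\big(\partial_t\bar P\,\bar Q'-\bar P'\,\partial_t\bar Q\big)\,dx+\big[\bar P\,\partial_t\bar Q\big]_0^l .$$

The boundary term vanishes at $0$, and at $l$ it equals the derivative of the second integral in $\mathscr E$. By (2.11), the terms containing $\partial_tu'$ cancel in the integrand. Hence

$$\mathscr E(u(t_1))-\mathscr E(u(t_0))=\int_{t_0}^{t_1}\langle\bar JR(u),\dot u\rangle\,dt.\tag{2.12}$$

By mollification in time, (2.12) extends to $u\in L^2_{\rm loc}(\mathscr D)\cap W^{1,2}_{\rm loc}(H)$, for almost all $t_0,t_1$.

b) Put $Z_t=\int_0^te^{(t-s)\Delta}dM_s$. By the Itô formula, $\int_0^\infty\|Z\|_B^2<\infty$ almost surely. Fix a bounded path with this property and (2.2). The function $V=Y-Z$ satisfies

$$\dot V=\Delta V+g(\cdot,Y,Y')=R(V)+h,\qquad\|h\|\le C\|Z\|_B .$$

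The integrals $\int_n^{n+1}\|Y\|_B^2$ are bounded in $n$, by (F1) and (2.2). By maximal regularity, (2.12) applies to $V$ on $(0,\infty)$, and $\sup_{n\ge1}\int_n^{n+1}\|V\|^2_{\mathscr D}<\infty$. So $\mathscr E(V(t_1))$ stays bounded along some admissible sequence $t_1\to\infty$. Since

$$\langle\bar JR(V),\dot V\rangle\ge c\|R(V)\|^2-C\|h\|^2$$

with $c>0$, we conclude that $\int_1^\infty\|R(V)\|^2<\infty$.

c) Choose $t_n\in[n-1,n]$ such that $V(t_n)\in\mathscr D$ and the numbers $\zeta_n=\|R(V(t_n))\|+\|Z(t_n)\|$ are square summable. Let $v_s$ solve (2.10) with $v_s(0)=0$, $v_s'(0)=s$, and let $s_n$ be the slope of $V(t_n)$ at $0$. Gronwall's inequality gives $\|V(t_n)-v_{s_n}\|_{L^\infty}\le C\zeta_n$. In particular $|v_{s_n}(l)|\le C\zeta_n$.

The function $\tilde v(x)=v_{s_n}(x)-xv_{s_n}(l)/l$ belongs to $\mathscr D$, and $\|R(\tilde v)\|\le C\zeta_n$. Applying (F1) to $\Phi_{t-n+1}Y_{n-1}-\tilde v$ from time $t_n$ on, we obtain

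$$\|Y_n-v_{s_n}\|+\|Y_{n+1}-v_{s_n}\|\le C(\zeta_n+\xi_{n-1}+\xi_n).\tag{2.13}$$

The map $s\mapsto v_s$ is bi-Lipschitz from $\mathbb R$ into $H$. Indeed, its difference quotients solve linear equations with bounded coefficients, initial value $0$ and initial slope $1$. So $(s_n)$ is bounded and $s_{n+1}-s_n\to0$. Its limit points form a compact interval $I$. For $s\in I$ we have $v_s(l)=0$, so $v_s$ is a root. It remains to show that $I$ is a single point.

d) For $s\in\mathbb R$ set

$$\varphi_s=\partial_sv_s,\qquad\mu_s(x)=\exp\int_0^x\partial_pg(\cdot,v_s,v_s'),\qquad\psi_s=\mu_s\varphi_s .$$

By (H1), $s\mapsto\psi_s$ is bounded and Lipschitz in $L^\infty$, and $\inf_s\langle\varphi_s,\psi_s\rangle>0$. Extend the map $v_s\mapsto s$ to a Lipschitz function $\mathsf s:H\to\mathbb R$, and put $\Psi(v)=\psi_{\mathsf s(v)}$. This map is deterministic, so we may assume that Lemma 2.7 applies to our path.

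Suppose that $I$ has length $|I|>0$. Then $\varphi_s(l)=0$ for $s\in I$, so $\psi_s\in B$ and $A_{v_s}\varphi_s=0$. The operator $A_{v_s}$ is symmetric with respect to the weight $\mu_s$, so $\langle A_{v_s}z,\psi_s\rangle=0$ for $z\in B$. Thus $(v_s)_{s\in I}$ satisfies the hypotheses of Lemma 2.7.

There are arbitrarily large $m<n$ with $s_m,\dots,s_n\in I$ and $s_n-s_m\ge|I|/3$. But by (2.13), the right-hand side of (2.3) tends to $0$ as $m\to\infty$. This is a contradiction. □

### 2.4

*Proof of Theorem 2.3.* We construct a linear operator with a neutral rotating mode and a single unstable mode, and then hide the unstable mode from the noise.

a) After a translation, $\Lambda$ contains the closure of $\Lambda'=\{x_1^2+x_2^2<r^2\}\times(0,r')^{d-2}$. If $r'$ is small compared with $r$, the lowest Dirichlet eigenvalues of $-\Delta$ in $\Lambda'$ satisfy $\mu_1<\mu_2=\mu_3<\mu_4$. The first three belong to the angular modes $0,\pm1$.

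Let $b=(-x_2,x_1,0,\dots,0)$, so that $b\cdot\nabla$ is the angular derivative, and fix $\mu\in(\mu_2,\mu_4)$. In the half-plane $\{\operatorname{Re}\ge-\mu\}$, the Dirichlet operator $A'=\Delta+b\cdot\nabla$ in $\Lambda'$ has exactly the simple eigenvalues $-\mu_1$ and $-\mu_2\pm i$.

Take a smooth $q\ge0$ whose zero set is $\overline{\Lambda'}$, and let $A^{(k)}=\Delta+b\cdot\nabla-kq$ in $\Lambda$. For complex $z$ in its domain,

$$\operatorname{Re}\langle A^{(k)}z,z\rangle=-\|\nabla z\|^2-k\langle qz,z\rangle,\qquad|\operatorname{Im}\langle A^{(k)}z,z\rangle|\le C\|\nabla z\|\|z\|.\tag{2.14}$$

Let $f_k\to f$ weakly in $H$, and put $z_k=(1-A^{(k)})^{-1}f_k$. By (2.14), $(z_k)$ is bounded in $B$ and $\langle qz_k,z_k\rangle\to0$. Every weak limit point $z$ therefore belongs to $W_0^{1,2}(\Lambda')$ and solves $(1-A')z=f$ in $\Lambda'$. Since $B$ embeds compactly in $H$, it follows that $(1-A^{(k)})^{-1}\to(1-A')^{-1}\oplus0$ in operator norm.

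By (2.14), the eigenvalues of $A^{(k)}$ in $\{\operatorname{Re}\ge-\mu\}$ stay in a fixed compact set. So for large $k$ there are exactly three of them, simple and close to those of $A'$, see [Ka, Chapter IV]. One is real and the other two are conjugate.

Adding a real constant to such an $A^{(k)}$, we get an operator $\hat A$ with simple eigenvalues $\lambda_0>0$ and $\pm i\omega$, $\omega>0$. The rest of its spectrum lies in a half-plane $\{\operatorname{Re}\le-c\}$, $c>0$. By 1.3, the eigenfunction $\hat\psi$ of $\hat A^*$ for $\lambda_0$ can be taken positive.

b) The following argument is a form of Stiemke's alternative. Project the convex cone

$$\{h\hat\psi;\ h\in C^\infty(\bar\Lambda),\ \min h>0\}$$

orthogonally onto the finite-dimensional space $\operatorname{Rng}\sigma$. If the image were not the whole space, it would lie in a closed half-space through the origin. Then some $0\ne v\in\operatorname{Rng}\sigma$ would satisfy $\langle v,h\hat\psi\rangle\ge0$ for all such $h$. This means $v\ge0$, which is excluded. Hence $h\hat\psi\perp\operatorname{Rng}\sigma$ for some $h$.

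Put $Az=h^{-1}\hat A(hz)$. Then $Az=\Delta z+g(\cdot,z,\nabla z)$, with $g$ linear in $(u,p)$ and with smooth coefficients. The operator $A$ has the same spectrum as $\hat A$, and $A^*(h\hat\psi)=\lambda_0h\hat\psi$.

c) Let $A\varphi_1=i\omega\varphi_1$, $\varphi_1\neq0$, and write the corresponding spectral projection as $z\mapsto\pi(z)\varphi_1$. Take $y=2\operatorname{Re}\varphi_1$ and decompose the solution of (2.1) spectrally.

The unstable component vanishes identically, since $\langle y,h\hat\psi\rangle=0$ and $\sigma^*(h\hat\psi)=0$. The stable component tends to $0$, since $\xi_n\to0$. Finally,

$$\pi(Y_t)=e^{i\omega t}\Big(1+\int_0^te^{-i\omega s}\,d\pi(M_s)\Big).$$

The bracket converges almost surely to a possibly degenerate Gaussian variable with mean $1$, which is almost surely nonzero. Thus $Y$ is bounded and does not converge. This proves i).

d) Under the assumption of ii), $M$ is almost surely bounded in $C^2(\bar\Lambda)$. The function $V=Y-M$ is bounded in $H$ and solves $\dot V=AV+AM$, with $AM$ bounded in $L^\infty$. Use the variation of constants formula on intervals of length at most $1$, together with (F2), the smoothness of $\varphi_1$, and the standard bound $\|e^{tA}\|_{L^\infty\to W^{1,\infty}}\le Ct^{-1/2}$ for $t\le1$. This gives $\sup_t\|Y_t\|_{W^{1,\infty}}<\infty$ almost surely.

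Choose a ball in $\mathbb R^{1+d}$ that contains all values of $(Y,\nabla Y)$ with probability at least $1-\eta$. Multiply $g$ by a smooth compactly supported function of $(u,p)$ equal to $1$ on that ball. Since the noise is additive, the equation is uniquely solvable path by path, so the new solution coincides with $Y$ on this event. Its paths are almost surely bounded by Remark 2.5 b). □

## 3 Examples

**Example 3.1.** Let $f\in H$ and $\lambda,\beta\in\mathbb R$, and consider

$$\Delta u+\lambda\sin u+\beta\arctan(\partial_1u)=f\ \text{ in }\Lambda,\qquad u=0\ \text{ on }\partial\Lambda .$$

Let $O\subseteq\Lambda$ have positive measure, and let $a:H\to[1,\infty)$ be Lipschitz. Let the observation error be $a(X)\mathbf 1_O\,dw$, with a real Wiener process $w$. Both parts of Remark 2.5 apply. For all values of the parameters, every initial condition and every gain satisfying (H3), the procedure therefore converges almost surely to a stable solution.

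For instance, let $f=0$ and $\beta=0$, and let $\lambda$ exceed the first Dirichlet eigenvalue of $-\Delta$. Then $0$ is an unstable solution, and the procedure finds a nonzero one almost surely, even when started at $0$. The root is not unique here, so [SŽ, Corollary 2.5] does not apply.

**Example 3.2.** Let $d\ge2$. The construction in 2.4 with $\sigma=0$ gives a smooth $g$, compactly supported in $(u,p)$, and a point $y$ on a nonconstant periodic orbit of $\Phi$. With exact observations, the procedure started at $y$ runs around this orbit forever. With the error $\delta\mathbf 1_O\,dw$, for any $\delta>0$ and any set $O$ of positive measure, it converges almost surely to a stable root by Theorem 2.1.

On the other hand, let $h\in C_c^\infty(\Lambda)$ take both signs, however small its negative part. By Theorem 2.3 ii), there are a smooth bounded nonlinearity and an initial condition for which the procedure with the error $h\,dw$ stays bounded and, with probability as close to $1$ as we wish, does not converge.
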